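# A Short Convergence Proof for Learning Pareto Fronts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the termination bound of Bakhirkin, Basset, Maler and Requeno for learning a Pareto front from membership queries. Their algorithm repeatedly cuts a largest undecided box at a point of its diagonal and replaces it by $k$ sub-boxes. As in their analysis, the diagonal search is exact and dominance is not propagated to other boxes. We observe that, from a list of $N$ boxes, the next $N$ steps treat at least as much volume as the whole list holds. It follows that in dimension $n\ge2$ the undecided volume falls from $V_0$ to $\delta$ within $2(V_0/\delta)^{2^{n-1}\ln k}$ steps. This implies the original bound, whose exponent is linear in $k$. With the exponent doubled, the bound also holds when each search makes only $n+\lceil\log_2 n\rceil$ queries.

## 1 Introduction

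The feasible costs of a *multi-criteria minimization* problem form an upward-closed set, whose minimal points are the *Pareto front*. The same structure appears when one looks for the parameter values under which a signal satisfies a monotone formula of Signal Temporal Logic. In both cases the set is often accessible only through an oracle that tests one point at a time.

Bakhirkin, Basset, Maler and Requeno [2] approximate such a set by maintaining a list of undecided boxes. Each step runs a binary search on the diagonal of a largest box, classifies two of its corners, and puts the rest back in the list as $k$ boxes. Their main result [2, Proposition 3] is that the undecided volume falls from $V_0$ to $\delta$ within

$$O\big((V_0/\delta)^{\kappa_n2^{n-1}}\big) \tag{1}$$

steps, where $\kappa_n$ is a constant such that the list holds at most $m\kappa_n$ boxes after $m$ steps. Their argument takes the cut point to be exact and the list to grow by a constant amount per step. It therefore concerns their Algorithm 2, with either of their two decompositions, and we work in the same setting. Neither their argument nor ours gives a general bound for the optional propagation of dominance (their Algorithm 3). As they note, propagation may add a number of boxes proportional to the size of the list in a single step.

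In this paper, we prove (1) by grouping the steps into *rounds*. A round that starts with $N$ boxes lasts $N$ steps. It multiplies the number of boxes by $k$ and the undecided volume by at most $1-2^{1-n}$, so the bound comes from comparing two geometric sequences. The argument also replaces $\kappa_n\geq k-1$ in the exponent by $\ln k$. Sections 3–4 recall the algorithm, and Section 5.1 contains the whole proof.

## 2 Related Work

The algorithm originates in a working paper of Maler [6], which follows earlier work on approximating Pareto fronts by queries [5]. The only proof of (1) that we know is the one in [2]. It bounds the largest box from below by the average box, which gives a contraction factor that changes at every step. An induction collects these factors into a product. The product is bounded by the exponential of a harmonic sum, and that sum is compared with a logarithm.

We keep the one-box estimate of [2, Lemma 1] and reprove it by convexity (Lemma 1). The rest of that proof is replaced by a pigeonhole argument (Lemma 2) and a geometric sum.

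The idea behind Lemma 2, that treating the largest item first does at least as well as treating every item once, is a familiar exchange argument, and we claim only its use here. The closest precedents we know are Tunstall's construction of codes, which splits the leaves of a tree in decreasing order of probability [8,1], and the box algorithm of Hamacher, Pedersen and Ruzika, which refines a largest rectangle around a bicriteria front [4]. Counting the levels of a subdivision tree is also standard in adaptive approximation [3] and in monotonic optimization [7]. Our proofs use no result from these works.

## 3 Preliminaries

### 3.1 Notation

Let $n\ge2$ and order $\mathbb R^n$ componentwise. For $\underline x\le\overline x$ we write $\lfloor\underline x,\overline x\rceil=\prod_{i=1}^n[\underline x_i,\overline x_i]$ for the *box* with these corners, and $\mathtt{Vol}$ for volume. The search space is a box $X$ of volume $V_0>0$. A *monotone partition* of $X$ consists of an upward-closed set $\overline X$ and its complement $\underline X$. An oracle decides membership in $\overline X$.

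### 3.2 Binary search on a diagonal

The diagonal of a box $B=\lfloor\underline x,\overline x\rceil$ consists of the points $x(t)=\underline x+t(\overline x-\underline x)$ with $t\in[0,1]$. The *exact search*, which is the limit of binary search on this segment, returns

$$y=x(\lambda),\qquad \lambda=\inf\{t\in[0,1]:x(t)\in\overline X\},$$

with $\lambda=1$ if the set is empty. By monotonicity, the interior of $\lfloor\underline x,y\rceil$ lies in $\underline X$ and the interior of $\lfloor y,\overline x\rceil$ lies in $\overline X$.

## 4 Learning the Pareto Front

The following definitions and procedure are those of [2].

**Definition 1 (Sub-boxes).** *For a word $\beta\in\{0,1,\star\}^n$, the sub-box $B_\beta$ is the product whose $i$-th factor is $[\underline x_i,y_i]$, $[y_i,\overline x_i]$ or $[\underline x_i,\overline x_i]$, according as $\beta_i$ is $0$, $1$ or $\star$.*

The $2^n$ sub-boxes indexed by binary words cover $B$ and have disjoint interiors. The search classifies two of them, $B_{0^n}$ and $B_{1^n}$. The others stay undecided and may be merged.

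**Definition 2 (Decomposition).** *A decomposition with $k\ge2$ parts is a set $\mathbb A$ of $k$ words over $\{0,1,\star\}$ whose completions, obtained by replacing each $\star$ by $0$ or $1$, partition $\{0,1\}^n\setminus\{0^n,1^n\}$.*

The basic decomposition of [2] merges nothing and has $k=2^n-2$. The enhanced one, for $n\ge3$, has $k=2n-3$. Our proof applies to every decomposition. For a list $L$ of boxes, $\mathtt{Vol}(L)$ denotes the sum of their volumes.

**Algorithm 1** Learning a monotone partition [2, Algorithm 2]

```
Input:  a box X, an oracle, a decomposition A with k parts, δ > 0.
Output: approximations Y_low, Y_up of the two sides of the partition.
L = {X};  Y_low = Y_up = ∅
repeat
    pop a box B of largest volume from L      ▷ ties broken arbitrarily
    y = search on the diagonal of B
    add B_{0...0} to Y_low and B_{1...1} to Y_up
    insert the k boxes B_β, β ∈ A, in L
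until Vol(L) ≤ δ
```

A *step* is one pass through the loop. With exact search the boxes have disjoint interiors, so $\mathtt{Vol}(L)$ is the volume not yet classified. We keep boxes of volume zero in $L$. This is harmless, since none of them is chosen while $\mathtt{Vol}(L)>0$. After $m$ steps the list then has exactly $1+(k-1)m$ boxes, so the constant in (1) satisfies $\kappa_n\ge k-1$.

## 5 Computational Cost and Convergence

### 5.1 Number of steps

We let the loop run without its stopping test and bound the time at which $\mathtt{Vol}(L)\le\delta$. The search is exact, and we put $q=1-2^{1-n}$.

**Lemma 1.** *The boxes that replace a box $B$ have total volume at most $q\,\mathtt{Vol}(B)$.*

*Proof.* The two classified corners take up the fraction $\lambda^n+(1-\lambda)^n$ of $B$. By convexity of $t\mapsto t^n$, this is at least $2(1/2)^n=1-q$. ∎

**Lemma 2.** *If $L$ has $N$ boxes of total volume $V$, then $N$ steps later it has $kN$ boxes of total volume at most $qV$.*

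*Proof.* Each step adds $k-1$ to the number of boxes, which gives the count. Let $v_1\ge\dots\ge v_N$ be the volumes of the $N$ initial boxes. When the $i$-th step begins, only $i-1$ boxes have been popped, so one of the $i$ largest initial boxes is still in $L$. The step therefore pops a box of volume at least $v_i$, and by Lemma 1 it lowers $\mathtt{Vol}(L)$ by at least $(1-q)v_i$. These decreases add up to at least $(1-q)V$. ∎

**Proposition 1.** *Let $0<\delta<V_0$. For every monotone partition and every decomposition with $k$ parts, Algorithm 1 with exact search stops within $2(V_0/\delta)^\gamma$ steps, where*

$$\gamma=\frac{\ln k}{\ln(1/q)}\ \le\ 2^{n-1}\ln k\ \le\ \kappa_n2^{n-1}.$$

*In particular, the bound (1) holds.*

*Proof.* Apply Lemma 2 with $N=1,k,\dots,k^{r-1}$ in turn. After $1+k+\dots+k^{r-1}<2k^{r-1}$ steps we have $\mathtt{Vol}(L)\le q^rV_0$. Take the least $r\ge1$ with $q^rV_0\le\delta$. Then $(1/q)^{r-1}<V_0/\delta$, and raising this to the power $\gamma$ gives $k^{r-1}<(V_0/\delta)^\gamma$. The bounds on $\gamma$ follow from $\ln(1/q)\ge1-q=2^{1-n}$ and $\ln k\le k-1\le\kappa_n$. ∎

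This completes the proof of (1). For $n=3$, the exponent in (1) is at least $20$ with the basic decomposition and at least $8$ with the enhanced one. The corresponding values of $\gamma$ are about $6.23$ and $3.82$.

*Example 1.* In dimension 2 the exponent $\gamma=1$ is optimal. Take $X=[0,1]^2$ and $\overline X=\{x:x_1+x_2\ge1\}$. Every box of $L$ is a square with two opposite corners on the line $x_1+x_2=1$. It is cut at its center and replaced by two such squares, each with a quarter of its area. Lemma 2 thus holds with equality in every round, and reaching $\delta=2^{-r}$ takes exactly $1/\delta-1$ steps.

### 5.2 Number of queries

An exact search needs infinitely many queries. We now show, as a complement, that the same proof tolerates a finite search.

After $b$ bisections the search returns two points $\underline y=x(s)$ and $\overline y=x(t)$ with $t-s=\epsilon=2^{-b}$. The tolerance is thus relative to the box; with a fixed absolute tolerance, a sufficiently small box would not be cut at all. As in [2], the classified corners are now $\lfloor\underline x,\underline y\rceil$ and $\lfloor\overline y,\overline x\rceil$. The boxes put back in $L$ are built from the overlapping intervals $[\underline x_i,\overline y_i]$ for the letter $0$ and $[\underline y_i,\overline x_i]$ for the letter $1$.

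These boxes still cover the unclassified part of $B$. Given a point $z$ of that part, write $0$ in position $i$ if $z_i\le\underline y_i$, write $1$ if $z_i\ge\overline y_i$, and write $\star$ otherwise. The word obtained is neither $0^n$ nor $1^n$. Since $n\ge2$, it has a non-constant completion $\alpha$, and $z\in B_\alpha$. Hence $\mathtt{Vol}(L)$, which counts overlaps with multiplicity, is an upper bound on the unclassified volume.

**Proposition 2.** *Let $0<\delta<V_0$ and let each search make $b=n+\lceil\log_2n\rceil$ bisections. Then Algorithm 1 stops within $2(V_0/\delta)^{2^n\ln k}$ steps, and so makes at most $2b\,(V_0/\delta)^{2^n\ln k}$ queries.*

*Proof.* In each coordinate the two intervals have relative lengths $t$ and $1-s$, whose sum is $1+\epsilon$. Merging sub-boxes does not increase the sum of their volumes. Relative to $\mathtt{Vol}(B)$, the boxes that replace $B$ therefore have total volume at most

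$$(1+\epsilon)^n-t^n-(1-s)^n\ \le\ (1+\epsilon)^n(1-2^{1-n}),$$

again by convexity. Since $n\epsilon\le2^{-n}$, Bernoulli's inequality gives $(1+\epsilon)^n\le(1-\epsilon)^{-n}\le(1-2^{-n})^{-1}$. Moreover $1-2^{1-n}\le(1-2^{-n})^2$. So Lemma 1 holds with $q=1-2^{-n}$. Lemma 2 and the step count of Proposition 1 use no other property of the cut, and now $\ln k/\ln(1/q)\le2^n\ln k$. ∎

## 6 Conclusions

We have derived the termination bound of [2] from one observation: $N$ largest-first steps treat at least the volume of the $N$ boxes present at the start. The resulting exponent is logarithmic in the number of sub-boxes per step, it is optimal in dimension 2, and its bound $2^{n-1}\ln k$ only doubles under a finite search of suitable relative precision.

We leave two questions open. The first is the best exponent for $n\ge3$, where monotonicity restricts the possible cuts in a way that our proof does not use. The second is to bound the number of steps when dominance is propagated, since boxes can then be fragmented without being popped.
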